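\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Question}
\numberwithin{equation}{section}

\def\sortproc{\operatorname{SortProc}}
\def\quicksort{\operatorname{QuickSort}}
\def\plackettluce{\operatorname{PlackettLuce}}
\def\onlinerank{\operatorname{OnlineRank}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}

\begin{document}

\title{Online Ranking by Cancelling Opposite Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online ranking with discrete choice feedback, a learner repeatedly orders $n$ items, an adversary chooses at most $k$ of them, and the learner pays the sum of their positions. Ailon (2013) showed that the algorithm $\onlinerank$ has expected regret $O(n^{3/2}\sqrt{Tk})$ after $T$ steps. We prove this theorem, with the same algorithm, learning rate and constant, by a counting argument that needs no potential function. For each pair of items we record the choices as a word in two letters and cancel adjacent unequal letters. A cancellation costs every fixed ranking exactly $1$, and costs the algorithm at most $1+\eta/4$, where $\eta$ is the learning rate. Counting the surviving letters also gives a short proof of the matching lower bound, for all $k\le n/2$ and $T\geq n/k$.
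\end{abstract}

\section{Introduction}

A search engine or a recommender shows each of its users a list, and learns from the entries that the user selects. The further down these entries are, the worse the list was. One would like to do almost as well as the best fixed list, without assuming anything about the users.

Ailon \cite{A13} studied this task as a repeated game, and proposed the algorithm $\onlinerank$. It counts how often each item has been chosen, and sorts the items by these counts with some noise. The main theorem of \cite{A13} bounds its regret, and a second theorem shows that no algorithm does better by more than a constant factor. The purpose of this note is to give elementary proofs of both.

\subsection{Main Results}

Theorem~\ref{thm:main} below is the main theorem of \cite{A13}. Section~\ref{sec:analysis} proves it for both of the sorting procedures considered there, without relying on any earlier result. This includes the running time, which \cite{A13} states without proof.

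Theorem~\ref{thm:lower} is the lower bound, proved in Section~\ref{sec:lower}. Its constant improves from $0.003$ to $1/12$, and the unspecified thresholds on $n$ and $T$ become $n\geq 2$ and $T\geq n/k$. In Section~\ref{sec:ra} we recover the application to rank aggregation, which requires non-binary feedback.

\subsection{Main Techniques}

As in \cite{A13}, we look at one pair of items $u,v$ at a time. The probability that the algorithm puts $u$ ahead of $v$ depends only on the difference between their counts. A choice of $u$ followed by a choice of $v$ restores this difference, so the two choices can be erased without affecting the rest of the pair's history. On the erased choices, the algorithm does almost as well as any fixed ranking. When nothing more can be erased, we are left with a history in which the same item is chosen every time. On such a history the algorithm's error probabilities decay geometrically.

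\section{Definitions and Problem Statement}\label{sec:def}

We keep the notation of \cite{A13}. A ranking of a set $V$ of $n\geq 2$ items is a bijection $\pi:V\to\{1,\dots,n\}$, and $u\prec_\pi v$ means $\pi(u)<\pi(v)$. At step $t=1,\dots,T$ the learner plays a ranking $\pi_t$ and is then shown a function $s_t:V\to\{0,1\}$. The items with $s_t(u)=1$ are said to be \emph{chosen}. The sequence $s_1,\dots,s_T$ is arbitrary and fixed in advance.

The sum of the positions of the chosen items is $\ell(\pi,s)=\sum_u\pi(u)s(u)$. It is more convenient to use the pairwise loss
\[
\ell\ell(\pi,s)=\sum_{u\prec_\pi v}[s(v)-s(u)]_+\ ,\qquad [x]_+=\max\{x,0\}\ .
\]
Since $[s(v)-s(u)]_+=s(v)-\min\{s(u),s(v)\}$, the difference $\ell(\pi,s)-\ell\ell(\pi,s)$ does not depend on $\pi$, even for real valued $s$. The two losses therefore give the same regret.

The total loss of an algorithm is $L_T=\sum_t\ell\ell(\pi_t,s_t)$. That of a fixed ranking is $L_T(\pi)=\sum_t\ell\ell(\pi,s_t)$, and $\pi^*$ is a ranking minimizing it. The expected regret is $\E[L_T]-L_T(\pi^*)$. We let $M$ be any number with
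\begin{equation}\label{eq:M}
\sum_{\{u,v\}}(s_t(u)-s_t(v))^2\leq M\qquad\mbox{for all }t\ .
\end{equation}
The left hand side counts the pairs of which exactly one item is chosen. In the \emph{$k$-choice} setting at most $k\leq n/2$ items are chosen per step, and we may take $M=nk$.

Logarithms are natural. An operation on real numbers, including $\exp$, $\log$ and a uniform random draw, takes unit time.

\section{The Algorithm and its Guarantee for Discrete Choice}

Given a learning rate $\eta>0$, $\onlinerank$ maintains the weights $w_t=\eta(s_1+\dots+s_t)$, with $w_0=0$, and plays $\pi_t=\sortproc(V,w_{t-1})$. Here $\sortproc(V,w)$ is one of the following recursive procedures.
\begin{itemize}
\item $\quicksort$ picks a uniformly random pivot $p\in V$. Every other item $v$ independently joins $V_L$ with probability $e^{w(v)}/(e^{w(v)}+e^{w(p)})$, and joins $V_R$ otherwise. The output is $V_L$ sorted recursively, then $p$, then $V_R$ sorted recursively.
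\item $\plackettluce$ picks $u\in V$ with probability proportional to $e^{w(u)}$. The output is $u$, followed by $V\setminus\{u\}$ sorted recursively.
\end{itemize}

\begin{thm}[{\cite[Theorem 3.1]{A13}}]\label{thm:main}
Let $T\geq n^2M^{-1}\log 2$, so that $\eta=n\sqrt{\log 2}/\sqrt{TM}$ is at most $1$. With this learning rate and either sorting procedure,
\[
\E[L_T(\onlinerank)]\leq L_T(\pi^*)+n\sqrt{TM\log 2}\ .
\]
Each step can be carried out in time $O(n\log n)$.\footnote{For $\plackettluce$ this is a worst case bound. For $\quicksort$ it is necessarily a bound in expectation, since every split has positive probability.}
\end{thm}

In the $k$-choice setting the regret is thus at most $n^{3/2}\sqrt{Tk\log 2}$. This is optimal up to a constant, by the following explicit form of \cite[Theorem 3.3]{A13}.

\begin{thm}\label{thm:lower}
Let $1\leq k\leq n/2$ and $T\geq n/k$. For every algorithm there is a sequence with exactly $k$ chosen items per step on which the expected regret is at least $\frac1{12}n^{3/2}\sqrt{Tk}$.
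\end{thm}

\section{Comparison With Previous Work}\label{sec:compare}

The proof in \cite{A13} has two parts. The first computes the probability that one item precedes another. We keep this statement (Lemma~\ref{lem:odds}) and the calculation behind it, and only merge the two partitions of the probability space used there into one induction.

The second part identifies the play on each pair with multiplicative weights over two experts. It introduces two auxiliary weights per pair, takes the logarithm of their sum as a potential, and bounds the potential from both sides, using a telescoping sum and expansions of $e^{-x}$ and $\log(1+x)$. A potential of the same kind is used for the bandit problem in \cite{AHT14}. The shortest alternative we are aware of is to quote the textbook regret bound for two experts \cite[Theorem 2.2]{CL06}, whose proof is the same potential computation together with Hoeffding's lemma. Our proof replaces this part by counting letters.

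The methods of \cite{KV05,HW09,SHKTN12} also give regret bounds for this game, and are compared in \cite{A13}. They concern other algorithms, and do not imply Theorem~\ref{thm:main}.

\paragraph{Cancellation for Two Experts}
The device we use has appeared in the study of worst case sequences for two experts. De Rooij et al.\ \cite[Appendix B]{REGK14} delete consecutive opposite outcomes in order to bound the regret of multiplicative weights from \emph{below}. Closest to our argument is that of Gravin, Peres and Sivan \cite[Section 2]{GPS17}. On the way to their lower bounds, they find the optimal adversary against two-expert multiplicative weights by splitting a sequence into ``loops'' and a ``straight line'', and computing the regret of each. These correspond to our cancelled and surviving letters. Related rearrangements of binary sequences appear in \cite{FMG92,LKM19}. Our contribution is the observation that this device yields Theorem~\ref{thm:main} with its stated constant, as well as the lower bound and the extension to real valued feedback.

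\paragraph{Running Time}
The bounds on sampling time are known. See \cite{Y77} for the representation of $\plackettluce$ by independent noise, and \cite{AM07,MG15} for $\quicksort$ with inconsistent comparisons. We include short proofs to keep the note self-contained.

\paragraph{Comparison of Lower Bounds}
We use the same random adversary as \cite{A13}. The analysis there is written out for $k=1$. It splits a sum of binomial tail probabilities into three ranges, and uses a Chernoff bound, the central limit theorem and numerical values of the normal distribution function. Here the regret is expressed exactly by the mean displacement of one random walk, as in Cover's treatment of two experts \cite{C65}. The displacement is then bounded by the standard fourth moment method \cite{B97}.

\section{Implications for Rank Aggregation}\label{sec:ra}

In \cite{A13} the upper bound is also applied to feedback that is not binary. Cancellation covers this case too, as we show in Section~\ref{sec:real}.

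\begin{thm}\label{thm:real}
Let $s_1,\dots,s_T:V\to\R$ satisfy (\ref{eq:M}). For every $\eta>0$ and either sorting procedure, the expected regret of $\onlinerank$ is at most
\[
\frac{\eta TM}{8}+\binom n2\frac{\log 2}{\eta}\ .
\]
For $\eta=n\sqrt{\log 2}/\sqrt{TM}$ this is at most $\frac58n\sqrt{TM\log 2}$, with no condition on $T$.
\end{thm}

In online rank aggregation the feedback is a ranking $\sigma_t$, and the loss is minus the Spearman correlation $\sum_u\pi_t(u)\sigma_t(u)$. This is the case $s_t=-\sigma_t$, in which $M=\sum_{i<j}(j-i)^2=n^2(n^2-1)/12$. Substituting, we recover \cite[Corollary 5.1]{A13}.

\begin{cor}
With $\eta=\Theta(1/(n\sqrt T))$ as in Theorem~\ref{thm:real}, the expected regret of $\onlinerank$ for Spearman rank aggregation is at most $\frac16n^3\sqrt T$.
\end{cor}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:analysis}

\begin{lem}[{\cite[Lemma 6.1]{A13}}]\label{lem:odds}
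For distinct $u,v\in V$, either sorting procedure puts $u$ ahead of $v$ with probability $e^{w(u)}/(e^{w(u)}+e^{w(v)})$.
\end{lem}

\begin{proof}
Write $a_x=e^{w(x)}$ and use induction on $|V|$. Both procedures cut $V$ into an ordered list of smaller blocks and recurse. The cut puts $u$ in an earlier block than $v$, or $v$ in an earlier block than $u$, with probabilities in the ratio $a_u:a_v$. This holds by definition for $\plackettluce$, and for $\quicksort$ given that the pivot is $u$ or $v$. Given any other pivot $p$, the two probabilities are $ca_u$ and $ca_v$, with $c=a_p/((a_u+a_p)(a_v+a_p))$. If the cut leaves $u$ and $v$ in one block, the ratio is again $a_u:a_v$, by induction.
\end{proof}

Let $q(x)=1/(1+e^{\eta x})$. Then $q(-x)=1-q(x)$, and $q'=-\eta q(1-q)$ lies between $-\eta/4$ and $0$.

\paragraph{Words.}
Give each pair $\{u,v\}$ a word in the letters $u$ and $v$: whenever exactly one of the two is chosen, append its name. The words have at most $TM$ letters altogether. Under the loss $\ell\ell$, a ranking pays $1$ for a letter if it puts the named item behind the other one, and it pays nothing else.

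The \emph{lead} of a letter is the number of earlier letters in its word that equal it, minus the number that differ from it. If a letter $u$ written at step $t$ has lead $j$, then $w_{t-1}(u)-w_{t-1}(v)=\eta j$. By the lemma, $\onlinerank$ pays $q(j)$ for it in expectation. Call $q(j)$ the \emph{price} of the letter.

\paragraph{Cancellation.}
If two adjacent letters differ, delete them both. This changes the lead of no other letter. The deleted letters have leads $j$ and $-j-1$ for some $j$, so together their price is
\[
q(j)+1-q(j+1)\leq 1+\eta/4\ .
\]
Repeat until the word is constant. The surviving letters have leads $0,1,2,\dots$, so together their price is at most
\[
q(0)+\int_0^\infty q(x)\,dx=\frac12+\frac{\log 2}{\eta}\ .
\]
Hence, if $C$ is the number of cancellations in all the words,
\begin{equation}\label{eq:price}
\E[L_T(\onlinerank)]\leq\Big(1+\frac\eta4\Big)C+\binom n2\Big(\frac12+\frac{\log2}{\eta}\Big)\ .
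\end{equation}
A cancellation removes two letters, and any fixed ranking pays for exactly one of them. So $C\leq TM/2$ and $C\leq L_T(\pi^*)$, which gives
\begin{equation}\label{eq:regret}
\E[L_T(\onlinerank)]-L_T(\pi^*)\leq\frac{\eta TM}{8}+\binom n2\frac{\log 2}{\eta}+\frac12\binom n2\ .
\end{equation}
Let $R=n\sqrt{TM\log2}$. The given $\eta\leq1$ satisfies $R=\eta TM=\eta^{-1}n^2\log2\geq\frac23n^2$. The three terms on the right of (\ref{eq:regret}) are therefore at most $\frac18R$, $\frac12R$ and $\frac38R$, and the regret bound is proved.

\paragraph{Running time.}
Updating the weights takes time $O(n)$. For $\plackettluce$, draw independent exponential variables of rates $e^{w(u)}$ and sort them in increasing order, in time $O(n\log n)$. Item $u$ comes first with probability proportional to $e^{w(u)}$, and by memorylessness the rest are ordered by the same rule.

For $\quicksort$, consider a call on $m\geq1$ items, and think of them as listed by nonincreasing weight. For any three items $x,p,y$ in this order, with probability at least $1/(4m)$ the pivot is $p$, $x\in V_L$ and $y\in V_R$. Thus $\E[|V_L||V_R|]\geq\binom m3/(4m)$, and
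\[
\E[|V_L|^2+|V_R|^2]\leq(m-1)^2-\frac{(m-1)(m-2)}{12}\leq\frac{11}{12}m^2\ .
\]
The input sizes at recursion depth $d$ sum to at most $n$, and their squares sum to at most $(11/12)^dn^2$ in expectation. The expected time is therefore of order at most $\sum_{d\geq0}\min\{n,(11/12)^dn^2\}=O(n\log n)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

At each step choose a uniformly random set of $k$ items, independently of the past. The words then have exactly $TM$ letters altogether, where $M=k(n-k)$. A new letter is equally likely to name either item of its pair, so every algorithm has expected loss $TM/2$.

Let $f(u)$ be the number of times $u$ is chosen. In the word of $\{u,v\}$, exactly $|f(u)-f(v)|$ letters survive cancellation, and they name the more frequent item. The ranking by decreasing $f$ pays for no surviving letter, so
\[
L_T(\pi^*)=C=\frac{TM}2-\frac12\sum_{\{u,v\}}|f(u)-f(v)|\ .
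\]
By symmetry, the expected regret of every algorithm equals $\frac12\binom n2\E|D|$, where $D=f(u)-f(v)$ for one fixed pair.

Now $D$ is a sum of $T$ independent symmetric variables with values in $\{-1,0,1\}$, each nonzero with probability $\rho=M/\binom n2\geq k/(n-1)$. As $T\rho\geq1$,
\[
\E[D^2]=T\rho\ ,\qquad \E[D^4]=T\rho+3T(T-1)\rho^2\leq4(T\rho)^2\ .
\]
H\"older's inequality $\E[D^2]^3\leq(\E|D|)^2\,\E[D^4]$ gives $\E|D|\geq\frac12\sqrt{T\rho}$. The expected regret is thus at least
\[
\frac14\binom n2\sqrt{\frac{Tk}{n-1}}=\frac n8\sqrt{(n-1)Tk}\geq\frac1{12}n^{3/2}\sqrt{Tk}\ .
\]
This is an average over sequences, so it holds for at least one of them. \qed

\section{Real Valued Feedback, Small Losses and Future Work}\label{sec:real}

To handle general feedback we allow a step to write several letters in the same word.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Suppose first that the feedback is integer valued. When $s_t(u)-s_t(v)=r>0$, append $r$ copies of $u$ to the word of $\{u,v\}$. Rankings pay for letters as before. The cancellation in Section~\ref{sec:analysis} bounds the total price by $L_T(\pi^*)+\binom n2(\frac12+\eta^{-1}\log2)$, plus $\eta/8$ per letter.

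If the first of the $r$ copies has lead $j$, then $\onlinerank$ pays $rq(j)$ for them in expectation. This exceeds their price $q(j)+\dots+q(j+r-1)$ by at most $\frac\eta4\binom r2$. Since $\frac\eta8r+\frac\eta4\binom r2=\frac\eta8r^2$, and the numbers $r^2$ sum to at most $TM$, inequality (\ref{eq:regret}) remains true for every $\eta>0$.

For rational feedback, let $K$ be a common denominator. Replacing $s_t,\eta,M$ by $Ks_t,\eta/K,K^2M$ preserves the weights and multiplies all losses by $K$. Applying (\ref{eq:regret}) and dividing by $K$, we obtain (\ref{eq:regret}) for the original game with its last term divided by $K$. Since $K$ can be arbitrarily large, that term may be dropped. Real feedback follows by approximation, because the expected regret (by Lemma~\ref{lem:odds}) and the least $M$ satisfying (\ref{eq:M}) are continuous in $s_1,\dots,s_T$.
\end{proof}

Inequality (\ref{eq:price}) also contains a bound for small losses. If the feedback is binary and a bound $B>0$ on $L_T(\pi^*)$ is known, then $C\leq L_T(\pi^*)\leq B$, and $\eta=n/\sqrt B$ gives expected regret at most $0.6\,n\sqrt B+n^2/4$. A bound of the form $O(n\sqrt{L_T(\pi^*)}+n^2)$ was obtained in \cite{A14}, more generally for feedback in $[0,1]$.

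Finally, \cite{A13} considers the losses $\sum_uz(\pi(u))s(u)$ for a monotone function $z$ of the position. When $z$ is not affine, these do not split over pairs.

\begin{prob}
Is there a cancellation argument, using words over larger alphabets, that gives tight regret bounds for such losses?
\end{prob}

\end{document}
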